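\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\e}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gap}{Gap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Beyond Conflict Graphs: A Dichotomy for Online Fairness Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a system that keeps $k$ criteria in a feasible configuration while adversarial complaints arrive, and that pays whenever it changes the status of a criterion. Feasibility may vary with time, and a complaint may concern several criteria at once. For every constraint language over every finite set of statuses, we determine whether a subpolynomial competitive ratio is possible. If the minimal conflicts that the language can express have bounded size, or equivalently if it has a near-unanimity polymorphism, we give a randomized algorithm with ratio $\exp(O(\sqrt{\log k\log\log k}))$ for polynomially bounded switching costs. The ratio depends neither on the horizon nor on the size of the losses. For every other language, every randomized algorithm has ratio $\Omega(\sqrt k)$. Both bounds are information-theoretic.
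\end{abstract}

\section{Introduction}

Natural fairness criteria are often incompatible \citep{kleinberg}, so a deployed system must keep choosing which of them to enforce. \citet{acmm} modeled this choice as an online problem. Criteria are the vertices of a conflict graph, fixing a criterion has a cost, and complaints about unfixed criteria cause losses. For adversarial losses in $[0,B]$, they gave a $(2B+4)$-competitive algorithm.

That guarantee covers a fixed graph and complaints that each concern one criterion. The same paper identifies two phenomena beyond this case. Some incompatibilities involve three or more criteria. Moreover, the loss can depend on the joint status of a \emph{correlation set} of criteria, which the paper analyzes only for stochastic complaints. One may add that criteria are often enforced at one of several tolerance levels, and that feasibility changes with the population.

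Which kinds of interaction among criteria can an online algorithm handle? We answer this question for every finite set of statuses and every family of constraint types. The answer depends on one parameter: the size of the largest minimal conflict that the constraints can produce when they are combined. If it is finite, the competitive ratio is $k^{o(1)}$. If it is infinite, the ratio is $k^{\Theta(1)}$.

The positive direction is the main contribution. Small conflicts do not make the problem local. A chain of pairwise constraints can force an algorithm to change almost every criterion while the offline optimum changes one. Already for two statuses and constraints of the form $s(u)\neq s(v)$, deterministic algorithms have ratio $\Omega(k)$ \citep{azar}, and we know of no published sublinear bound for randomized ones.

Section~\ref{sec:model} describes the model and states the dichotomy. Section~\ref{sec:bounded} presents the algorithm, and Section~\ref{sec:unbounded} the lower bound. We discuss earlier work in Section~\ref{sec:related}. The proofs are in the appendices.

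\section{Fairness Resolution Model}
\label{sec:model}

There are $k$ criteria and a finite set $D$ of statuses. A state is a vector $s\in D^k$. Changing the status of criterion $v$ costs $c_v\geq 1$, and we write $W=\sum_v c_v$.

The possible interactions are given by a \emph{language} $\Gamma$, a finite or infinite set of relations over $D$. A set of tuples is \emph{definable} if it is the solution set of a finite conjunction of constraints from $\Gamma$, equalities, and conditions $s(v)=a$. The conjunction may use existentially quantified auxiliary variables, which represent internal settings of the system.

At time $t$, the algorithm receives a nonempty definable set $F_t\subseteq D^k$ of feasible states and a loss
\[
\ell_t(s)=\sum_e w_e\,\one(s|_{C_e}\notin G_e).
\]
Here $w_e\geq0$, each correlation set $C_e$ has at most $m$ criteria, and each $G_e$ is definable. The algorithm selects $s_t\in F_t$ and pays $\ell_t(s_t)+\sum_v c_v\one(s_t(v)\neq s_{t-1}(v))$. The adversary is oblivious. An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\OPT$ plus a constant independent of the sequence, where $\OPT$ is the least cost of an offline solution.

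The adversarial model of \citet{acmm} has $D=\{0,1\}$ and $m=1$, and $F_t$ is the family of independent sets of a fixed graph. They charge only for fixing, which affects the ratio by a factor of at most two. One may also require the algorithm to pay $\ell_t(s_{t-1})$ before it moves. If changing one criterion changes $\ell_t$ by at most $B$, this multiplies our upper bound by at most $1+B$.

\begin{definition}
A \emph{conflict} of a set $F$ is a partial assignment that does not extend to an element of $F$, although each of its proper restrictions does. The \emph{order} $h(\Gamma)$ is the supremum of the sizes of the conflicts of all definable sets.
\end{definition}

\begin{theorem}
\label{thm:main}
Fix $D$, $\Gamma$ and $m$.
\begin{enumerate}
\item If $h(\Gamma)<\infty$, there is a randomized algorithm with competitive ratio $\exp(O(\sqrt{\log W\log\log W}))$. In particular, the ratio is $k^{o(1)}$ when the costs are polynomial in $k$.
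\item If $h(\Gamma)=\infty$, every randomized algorithm has competitive ratio $\Omega(\sqrt k)$, even with unit costs and $\ell_t=0$.
\end{enumerate}
\end{theorem}

Throughout, hidden constants depend only on $D$, $\Gamma$ and $m$. The problem is a metrical task system on $|D|^k$ points, so a ratio of $O(k^2)$ is always possible \citep{bcll}.

\textbf{Algebraic form.} An operation $\varphi\colon D^{h+1}\to D$, with $h\geq2$, is a \emph{near-unanimity} operation if it returns $a$ whenever at least $h$ of its arguments equal $a$. By \citet{geiger} and \citet{bakerpixley}, $h(\Gamma)\leq h$ if and only if all definable sets are closed under one such operation, applied coordinatewise.

\textbf{Examples.} Arbitrary constraints on pairs of binary criteria have order two. So do constraints $|s(u)-s(v)|\leq a$ on tolerance levels, which are closed under the median. Three-way incompatibilities together with implications between criteria have order three. They are closed under the operation that returns $1$ when at least three of its four arguments are $1$. Adding the constraint $s(u)\vee s(v)$ to that language makes its order infinite. The language of joint criteria $s(u)=s(v)\wedge s(v')$ also has infinite order.

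\textbf{Scope.} The theorem concerns what can be done without knowledge of the future. Our algorithm does not run in polynomial time. The lower bound uses feasible sets that change with time, and it does not say that every fixed instance is hard.

\section{Languages of Bounded Order}
\label{sec:bounded}

\subsection{Description}

Fix $h\geq\max\{2,m,h(\Gamma)\}$ and a corresponding operation $\varphi$ of arity $h+1$. A set is \emph{closed} if it is closed under $\varphi$. By rounding the costs up and adding dummy criteria, we may assume that the costs are integers and that $W$ exceeds a large constant.

Let $\cC$ be the set of all constraints that impose a closed relation on at most $h$ distinct criteria. Then $|\cC|\leq W^{h+1}$. A \emph{request} gives each constraint in $\cC$ a weight in $[0,W]$ that is a multiple of $1/|\cC|$. Its loss $f_t(s)$ is the total weight violated by $s$. We first solve the problem in which all states are feasible and there are at most $T=W^{h+6}$ requests. In this problem, $\OPT$ may choose its initial state for free. Appendix~\ref{app:algorithm} removes these restrictions. Put $L=\lceil\log_2T\rceil+2$.

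The algorithm has two components. The first assigns each criterion a slowly moving geometric object, its \emph{profile}. The second decodes each profile into a status without looking at the other criteria.

\subsection{Profiles}

A \emph{point} is a pair $p=(v,A)$ with $A\subseteq D$. We identify it with the event $\{s: s(v)\in A\}$ and give it weight $c_p=c_v$. Inequalities between vectors hold coordinatewise, and a scalar added to a vector is added to each coordinate.

\begin{theorem}
\label{thm:profiles}
There are $J=O(L^3)$, $\Lambda=O(L)$ and a deterministic online rule with the following properties. For $t=0,\dots,T$, the rule outputs a distribution $\mu_t$ on $D^k$ and a map $H_t=(H_t^0,\dots,H_t^{J-1})$ from points to $\R^J$. We have $H_t(v,D)=0$, and for all points,
\begin{align}
H_t(p)-H_t(q)&\leq 2\mu_t(p\setminus q),\label{eq:H1}\\
-H_t^0(v,A)&\geq \tfrac12\mu_t(s(v)\notin A),\label{eq:H2}\\
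\|H_t(p)-H_t(q)\|_\infty&\geq \mu_t(p\triangle q)/\Lambda
\quad\text{if }\mu_t(p\triangle q)\geq\Lambda/T.\label{eq:H3}
\end{align}
Furthermore,
\begin{equation}
\label{eq:H4}
\sum_{t}\E_{\mu_t}f_t+\sum_t\sum_pc_p\|H_t(p)-H_{t-1}(p)\|_\infty=O(L^6)(\OPT+W).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:profiles}. The distributions $\mu_t$ predict well but may move a great deal. The maps $H_t$ move little, and they retain enough information for decoding.

For $H\colon 2^D\to\R^J$, define the \emph{deficiency} of a set by $\df(A)=-H^0(A)$. We call $H$ a \emph{profile} if it is monotone under inclusion and
\begin{equation}
\label{eq:profile}
H(D)=0,\qquad \df(\emptyset)\geq\tfrac12,\qquad H(A\cap B)\geq H(A)-4\df(B).
\end{equation}
By \eqref{eq:H1} and \eqref{eq:H2}, each $H_t(v,\cdot)$ is a profile.

\subsection{Decoding}

It is tempting to discard statuses of small probability, but this fails. Let $D=\{0,*,1\}$, forbid the pair $(1,0)$ on consecutive criteria, and require $s(1)=1$ and $s(k)=0$. Every solution uses $*$, although a distribution can give it probability $O(1/k)$ at each criterion. We therefore decode at several levels of precision. Most criteria are decided at a coarse level, and a few are deferred to finer ones.

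Let $K$ be the least even integer above $\exp(\sqrt{\ln W\ln\ln W})$. Put $M=\lceil2\ln W/\ln K\rceil$ and $\gamma_j=K^{-j}$. For a level $j\in\{1,\dots,M\}$ and a shift $b\in\{0,\dots,K-1\}$, we use the following terms.
\begin{itemize}
\item A status $a$ is \emph{heavy} for $H$ at level $j$ if $\df(D\setminus\{a\})>2\gamma_{j+1}$.
\item $H$ is \emph{separated} at level $j$ if $\|H(A)-H(B)\|_\infty>\gamma_j$ for all distinct sets $A,B$ of heavy statuses.
\item $H$ is \emph{clean} for $(j,b)$ if it is separated at level $j$ and every number $H^i(A)$ is farther than $\kappa\gamma_{j+1}$ from the grid $b\gamma_{j+1}+\gamma_j\mathbb Z$. Here $\kappa$ is the constant of Theorem~\ref{thm:decode}.
\end{itemize}
A \emph{label} of level $j$ is a pair $x=(b_1\cdots b_j,H_x)$ of a string of shifts and a profile that is clean for $(j,b_j)$.

\begin{definition}
Let $x_1,\dots,x_r$, with $1\leq r\leq h$, be labels whose strings are prefixes of a common string. A closed relation $G\subseteq D^r$ is \emph{admissible} on them if $G$ and all its projections satisfy the following. Let $j$ be the lowest level among the positions of the relation. Take a position $n$ and sets $A_i\subseteq D$ for the other positions. Let $S$ be the set of $n$th entries of the tuples whose other entries lie in the sets $A_i$. Then
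\begin{align}
\df_{x_n}(S)&\leq4\sum_{i\neq n}\df_{x_i}(A_i)+4h\gamma_{j+1},\label{eq:A1}\\
H_{x_n}(S)&\geq H_{x_l}(A_l)-4\sum_{i\neq l,n}\df_{x_i}(A_i)-4h\gamma_{j+1}\qquad\text{for all }l\neq n.\label{eq:A2}
\end{align}
\end{definition}

\begin{theorem}
\label{thm:decode}
There are constants $\kappa$ and $K_0$, depending only on $|D|$ and $h$, such that the following holds for $K\geq K_0$. Every finite set of labels has a map $\dec$ to $D$ such that $(\dec(x_1),\dots,\dec(x_r))\in G$ whenever $G$ is admissible on $x_1,\dots,x_r$.
\end{theorem}

The proof is in Appendix~\ref{app:decode}. The decoder is chosen before any request arrives. Hence a criterion changes status only when its label changes.

\subsection{Algorithm}

There are finitely many sequences of $T$ requests, so only finitely many profiles and labels can occur. We fix a decoder for all these labels.

For each criterion $v$ and level $j$, the algorithm stores a \emph{copy} $(v,j)$ of the profile of $v$. Criterion $v$ is \emph{open} at a string $b=b_1\cdots b_j$ if no copy $(v,i)$ with $i\leq j$ is clean for $(i,b_i)$. A separated profile fails to be clean for at most a fraction
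\[
\pi=J\,2^{|D|}(2\kappa+1)/K
\]
of the shifts. Let $n_v(j)$ count the $i\leq j$ for which copy $(v,i)$ is not separated at level $i$, and define
\[
\Phi(b)=\sum_{v\text{ open at }b}c_v\,\pi^{n_v(j)},\qquad \theta_j=W(4\pi)^j .
\]
The strings of length at most $M$ form a $K$-ary tree. The algorithm of Figure~\ref{fig:alg} steers a polynomial number of deterministic \emph{agents} toward leaves at which no criterion is open.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.95\textwidth}{
\textbf{Input:} requests $f_1,\dots,f_T$. The agents are the strings in $\{1,\dots,K/2\}^M$.

Initially all copies are taken from $H_0$, the root is good, and all other strings are bad. For $t=0,1,\dots,T$ do:
\begin{enumerate}
\item Compute $H_t$. Refresh each copy $(v,j)$ that differs from $H_t(v,\cdot)$ by more than $\gamma_{j+1}$ in some entry.
\item Mark a string $b$ of length $j\geq1$ good if $\Phi(b)\leq\theta_j/2$, and bad if $\Phi(b)>\theta_j$. Otherwise keep its mark.
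\item At each good string of length less than $M$, maintain an injection from $\{1,\dots,K/2\}$ to its good children. While the string stays good, change an entry only when its child becomes bad.
\item Each agent follows these injections from the root to a leaf $b_1\cdots b_M$. For each $v$, it finds the least $j$ such that copy $(v,j)$ is clean for $(j,b_j)$. It sets $s_t(v)=\dec(b_1\cdots b_j,\text{copy }(v,j))$.
\end{enumerate}
}}
\caption{Online algorithm for one phase of $T$ requests.}
\label{fig:alg}
\end{figure}

\begin{theorem}
\label{thm:phase}
The algorithm of Figure~\ref{fig:alg} is well defined and has at most $W^3$ agents. On every sequence of at most $T$ requests, and from any initial states, their average cost is at most $\rho\,(\OPT+W)$, where $\rho=\exp(O(\sqrt{\log W\log\log W}))$.
\end{theorem}

The randomized algorithm follows one uniformly chosen agent. Having few agents is what removes the horizon. A request that all agents already satisfy can be skipped, and every other request has a noticeable average cost. Appendix~\ref{app:algorithm} proves Theorem~\ref{thm:phase} and deduces the first part of Theorem~\ref{thm:main}.

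\section{Languages of Unbounded Order}
\label{sec:unbounded}

Known results in universal algebra show that a language of infinite order expresses either arbitrarily long disjunctions or linear equations.

\begin{theorem}
\label{thm:algebra}
If $h(\Gamma)=\infty$, there is a definable set $S\subseteq D$ for which one of the following holds.
\begin{enumerate}
\item[(a)] There is a nonempty $B\subsetneq S$ such that $S^n\setminus(S\setminus B)^n$ is definable for every $n$.
\item[(b)] There are a prime $p$, an integer $r\geq1$ and a surjection $\chi\colon S\to\mathbb F_p^r$ with the following property. Every solvable system of equations $\sum_v\alpha_v\chi(s(v))=g$, with $\alpha_v\in\mathbb F_p$ and $g\in\mathbb F_p^r$, has a definable solution set.
\end{enumerate}
\end{theorem}

In both cases the adversary hides a state among exponentially many candidates and reveals its index one symbol at a time. This forces ratio $\Omega(\sqrt k)$ in case (a) and $\Omega(k)$ in case (b). Appendix~\ref{app:lower} gives the sources of Theorem~\ref{thm:algebra} and proves these bounds.

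\section{Related Work}
\label{sec:related}

Our model extends that of \citet{acmm}. With a fixed downward-closed family and requests to single criteria, it is close to the non-linear paging problem of \citet{dn24}. They showed that the deterministic ratio there is governed by the size of the largest minimal infeasible set. Our order is the analogous parameter for a whole language. \citet{dn26} proved an $\tilde\Omega(\sqrt k)$ lower bound for randomized online set cover with $k$ sets. Case (a) of our lower bound is of the same kind, and we include its proof for completeness.

\citet{azar} introduced fully dynamic recoloring, in which requests are disequalities. For two colors they proved lower bounds of $\Omega(k)$ for deterministic algorithms and $\Omega(\log k/\log\log k)$ for randomized ones. Thus the first part of Theorem~\ref{thm:main} needs randomization, and its ratio cannot be made constant. \citet{rw} gave a deterministic $O(k\log k)$ bound for an unweighted version with capacities and resource augmentation. \citet{rsz} obtained a polylogarithmic ratio for graph partitioning with requests on a ring. \citet{bbls} and \citet{fkls} study competitive movement for packing and covering constraints. \citet{wy} classify Boolean languages by a different measure, the sensitivity of a solution to the deletion of a constraint.

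The decoder builds on the theory of robust satisfiability. Using the order and the geometry of events to certify consistency is an idea of \citet{bk}. Assigning variables level by level with the help of a near-unanimity operation follows \citet{dalmau}. Their offline rounding has a constant number of levels and loses a power of the violated fraction. We need a nearly linear loss and control of the movement, which leads to the growing number of levels used here. Lemma~\ref{lem:solve} is a near-unanimity version of results of \citet{kozik}, and we give a direct proof of it.

The construction of profiles also uses known tools. Matrix entropy was used for predicting pairwise relations by \citet{hks}, and in combination with kernels for switching sequences by \citet{hpt}. We use the padded partitions of \citet{bartal} to extend an embedding as points arrive, a problem studied by \citet{imsz}.

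\section{Conclusion}

With polynomially bounded costs, adversarial complaints about interacting criteria admit a subpolynomial competitive ratio exactly when the constraints create only conflicts of bounded size. Several questions remain. We have not shown that the ratio is polylogarithmic for every language of bounded order, or that it can be attained in polynomial time. The upper bound depends on the range of the switching costs. For languages of unbounded order, the exact exponent is open.

\appendix

\section{Profiles}
\label{app:profiles}

We arrange the times in a tree rooted at $0$. The parent $t^-$ of $t\geq1$ is obtained by clearing the lowest nonzero bit of $t$. Each time has at most $L$ ancestors, counting itself. According to that bit, the intervals $(t^-,t]$ fall into at most $L$ \emph{classes}, each consisting of disjoint intervals. The sequence $0,1,\dots,T$ is a preorder traversal of the tree.

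Put $\e=1/(4L)$. For a distribution $\mu$, let $d_\mu(p,q)=\mu(p\triangle q)$. A nonnegative function $\delta$ on points is a \emph{certificate} for $(\mu,\mu')$ if, for all $p$ and $q$,
\begin{align}
|d_{\mu'}(p,q)-d_\mu(p,q)|&\leq\e\,d_\mu(p,q)+\delta(p)+\delta(q),\label{eq:C1}\\
|(\mu'-\mu)(p)-(\mu'-\mu)(q)|&\leq\e\,d_\mu(p,q)+\delta(p)+\delta(q).\label{eq:C2}
\end{align}
Let $\Gap(\mu,\mu')$ be the least value of $\sum_pc_p\delta(p)$ over certificates. It is jointly convex and piecewise linear in $(\mu,\mu')$.

\begin{lemma}
\label{lem:predict}
There is a deterministic online rule for choosing $\mu_0,\dots,\mu_T$ such that
\[
\sum_{t\geq1}\big(\E_{\mu_t}f_t+\Gap(\mu_{t^-},\mu_t)\big)=O(L^6)(\OPT+W).
\]
\end{lemma}

\begin{proof}
Pad shorter sequences with zero requests. There are finitely many sequences, the rules form a compact convex set, and the left side is continuous and convex in the rule. By the minimax theorem, it suffices to prove the bound in expectation for a known distribution over sequences.

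Let $\sigma_0=\sigma_1,\sigma_2,\dots,\sigma_T$ be an optimal solution for the random sequence, and let $V=\E\,\OPT+W$. Let $\cF_t$ be generated by $f_1,\dots,f_t$, and let $\mu_t$ be the law of $\sigma_t$ given $\cF_t$. Then $\E\sum_t\E_{\mu_t}f_t\leq V$.

Let $Z_{p,t}=\one(\sigma_t\in p)$, and let $\cZ$ be the indexed family of all these variables. For $Z,Z'\in\cZ$, put $x_t(Z)=\E[Z\mid\cF_t]$ and $d_t(Z,Z')=\E[|Z-Z'|\mid\cF_t]$. Write $u=t^-$. Our certificate for $(\mu_u,\mu_t)$ is a sum $\delta_t^0+\delta_t^1+\delta_t^2$.

\emph{Movement of the optimum.} Let $\delta_t^0(p)=d_t(Z_{p,u},Z_{p,t})$. Each step lies in at most $L$ intervals, so
\begin{equation}
\label{eq:steps}
\E\sum_{t,p}c_p\delta_t^0(p)=\E\sum_{t,p}c_p|Z_{p,t}-Z_{p,t^-}|=O(LV).
\end{equation}
By the triangle inequality, it remains to prove \eqref{eq:C1} and \eqref{eq:C2} when $\mu$ and $\mu'$ are the laws of the same state $\sigma_u$, given $\cF_u$ and $\cF_t$ respectively.

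\emph{Distances.} Let $y$ be the random vector with entries $\sqrt{c_p}(Z_{p,\tau}-Z_{p,\tau^-})$ for $0\leq\tau\leq T$, where $Z_{p,0^-}=0$. Let $Y_t=\E[yy^\top\mid\cF_t]$. By \eqref{eq:steps}, $\tr Y_0=O(LV)$. Also $\|y\|^2\geq1$, and both $\|y\|^2$ and the dimension of $y$ are $e^{O(L)}$.

Let $a_p=c_p^{-1/2}\sum_\tau\mathbf e_{p,\tau}$, where $\tau$ ranges over the ancestors of $u$. Then $\langle a_p,y\rangle=Z_{p,u}$, and so
\[
d_\mu(p,q)=\|Y_u^{1/2}(a_p-a_q)\|^2,\qquad d_{\mu'}(p,q)=\|Y_t^{1/2}(a_p-a_q)\|^2 .
\]
Let $\eta_p=\|(Y_t^{1/2}-Y_u^{1/2})a_p\|$. The square roots of the two distances differ by at most $\eta_p+\eta_q$. Hence the distances differ by at most $\e d_\mu(p,q)+(1+1/\e)(\eta_p+\eta_q)^2$, and $\delta_t^1(p)=4\eta_p^2/\e$ gives \eqref{eq:C1}. The vectors $\sqrt{c_p}\,a_p$ are orthogonal and have squared norm at most $L$. Therefore
\[
\sum_pc_p\eta_p^2\leq L\,\|Y_t^{1/2}-Y_u^{1/2}\|_F^2 .
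\]

We have $(\sqrt a-\sqrt b)^2\leq a\ln(a/b)-a+b$. Apply this to each pair of eigenvalues of $Y_t$ and $Y_u$, weighted by the squared inner product of their eigenvectors. The range of $Y_t$ lies in that of $Y_u$ almost surely, and we obtain
\[
\|Y_t^{1/2}-Y_u^{1/2}\|_F^2\leq\tr(Y_t\ln Y_t-Y_t\ln Y_u-Y_t+Y_u).
\]
The right side has expectation $S_t-S_u$, where $S_t=\E\tr(Y_t\ln Y_t)$. The same inequality shows that $S_t$ is nondecreasing. The bounds on the norm and dimension of $y$ give $S_T-S_0=O(L)\tr Y_0=O(L^2V)$. Summing over each class of intervals, we get $\E\sum_{t,p}c_p\delta_t^1(p)=O(L^4V/\e)$.

\emph{Probabilities.} Let $N=\ln(4|\cZ|)$, so that $2\leq N=O(L)$. For each power of two $r\in[1/T,4]$, define
\[
\psi_t(Z)=r\ln\sum_{Z'\in\cZ}\sum_{b=\pm1}\exp\Big(\frac{-d_t(Z,Z')+b\,(x_t(Z)-x_t(Z'))/N}{r}\Big).
\]
Each exponent is a nonpositive martingale in $t$, and it vanishes for $Z'=Z$. Hence $\psi_t(Z)$ is a submartingale with values in $[0,rN]$. Moreover, $|\psi_t(Z)-\psi_t(Z'')|\leq2d_t(Z,Z'')$.

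Let $\nu_p$ be the distribution on pairs $(Z',b)$ proportional to the terms of $\psi_u(Z_{p,u})$. Let $\xi_p(Z',b)$ be the change in the corresponding exponent from time $u$ to time $t$. Define
\[
B_{p,r,t}=r\big(\ln\E_{\nu_p}e^{\xi_p}-\E_{\nu_p}\xi_p\big)\geq0,\qquad
\delta_t^2(p)=\frac1T+C_0\frac{N^2}{\e^2}\sum_rB_{p,r,t},
\]
where $C_0$ is a large absolute constant. The exponents are martingales, so $\E B_{p,r,t}=\E[\psi_t(Z_{p,u})-\psi_u(Z_{p,u})]$. If the next interval of the same class starts at $u'\geq t$, then
\[
\E\psi_t(Z_{p,u})\leq\E\psi_{u'}(Z_{p,u'})+2\E|Z_{p,u}-Z_{p,u'}|.
\]
Thus the sum of $\E B_{p,r,t}$ over a class is at most $rN+2\E\sum_\tau|Z_{p,\tau}-Z_{p,\tau-1}|$. There are $O(L)$ scales $r$, and their sum is at most $8$. It follows that $\E\sum_{t,p}c_p\delta_t^2(p)=O(L^4V/\e^2)$.

We now verify \eqref{eq:C2}. It is trivial if $\delta_t^2(p)+\delta_t^2(q)\geq2$. Otherwise, let $r$ be the least power of two that is at least $d_\mu(p,q)+\delta_t^2(p)+\delta_t^2(q)$, and let $a=\e/(4N)$. Then $B_{p,r,t}/r\leq16a^2/C_0$. The function $g(z)=e^z-1-z$ is nonnegative, and it is at least $a^2/3$ for $|z|\geq a$. Also
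\[
\E_{\nu_p}g(\xi_p-\E_{\nu_p}\xi_p)=e^{B_{p,r,t}/r}-1\leq32a^2/C_0 .
\]
Call a pair $(Z',b)$ \emph{exceptional for $p$} if $|\xi_p(Z',b)-\E_{\nu_p}\xi_p|>a$. These pairs have $\nu_p$-mass at most $96/C_0$, and the same holds for $q$. Since $d_\mu(p,q)\leq r$, we have $\nu_p\leq e^4\nu_q$.

The pairs with $d_u(Z_{p,u},Z')>2rN$ have exponents at most $-N$, so their $\nu_p$-mass is at most $1/4$. For every other $Z'$, the masses of its two signs are within a factor $e^4$. Take $C_0>128(1+e^4)^2$. Then some $Z'$ has neither sign exceptional for $p$ or for $q$. Subtracting the values of $\xi_p$ at its two signs gives
\[
|(\mu'-\mu)(p)-(x_t(Z')-x_u(Z'))|\leq aNr=\e r/4 ,
\]
and likewise for $q$. So the left side of \eqref{eq:C2} is at most $\e r/2$, which suffices by the choice of $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profiles}]
Take $\mu_t$ from Lemma~\ref{lem:predict}, and let $\delta_t$ be an optimal certificate for $(\mu_{t^-},\mu_t)$. From now on $d_t$ denotes $d_{\mu_t}$. Let $n(t)<L$ be the depth of $t$, and write $u=t^-$.

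\emph{Correcting the probabilities.} We construct functions $e_t$ on points that are $\lambda_t$-Lipschitz for $d_t$, where $\lambda_t=2\e\,n(t)\leq1/2$. Start with $e_0=0$. Given $e_u$, let $g=\mu_u+e_u-\mu_t$. By \eqref{eq:C2} and then \eqref{eq:C1},
\[
|g(p)-g(q)|\leq(\lambda_u+\e)d_u(p,q)+\delta_t(p)+\delta_t(q)\leq\lambda_td_t(p,q)+2\delta_t(p)+2\delta_t(q).
\]
Hence $e_t(p)=\min_q\{g(q)+2\delta_t(q)+\lambda_td_t(p,q)\}$ is $\lambda_t$-Lipschitz and lies within $2\delta_t(p)$ of $g(p)$. So $H_t^0=\mu_t+e_t$ satisfies $|H_t^0(p)-H_u^0(p)|\leq2\delta_t(p)$.

\emph{Gluing the metrics.} We grow a weighted graph, with shortest-path distance $\varrho$. At time $t$ we add a layer of vertices $(p,t)$. Within the layer, edges have lengths $(1-\e)^{-n(t)}d_t(p,q)$. For $t\geq1$ we join $(p,t)$ to $(p,u)$ by an edge of length $2\delta_t(p)$.

Since $(1-\e)^{-n(t)}\leq2$, inequality \eqref{eq:C1} shows that a detour through the new layer is no shorter than the corresponding edge of layer $u$. Thus old distances never change. We also have $\varrho\geq(1+\e)^{-n(t)}d_t$ on layer $t$. Indeed, by induction and \eqref{eq:C1}, an excursion from $(p,t)$ to $(q,t)$ through old layers has length at least
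\[
2\delta_t(p)+2\delta_t(q)+(1+\e)^{-n(u)}d_u(p,q)\geq(1+\e)^{-n(t)}d_t(p,q).
\]
Therefore $d_t/2\leq\varrho\leq2d_t$ on layer $t$.

\emph{Separating coordinates.} Let $\beta$ range over the powers of two in $[1/T,1]$. Each layer has a random partition into sets of diameter less than $C_1L\beta$, in which any given ball of radius $4\beta$ is uncut with probability at least $1/2$ \citep{bartal}. Keep each part with probability $1/2$, take the union, and repeat $O(L)$ times. A union bound shows that there are $O(L)$ subsets of the layer with the following property. For any vertices $z,z'$ of the layer with $\varrho(z,z')\geq C_1L\beta$, some subset $U$ contains $z$ and has $\varrho(z',U)\geq4\beta$. We add the whole layer to this family.

For each such subset $U$ of layer $\tau$, define a $1$-Lipschitz function on the graph by
\[
g_U(z)=\min\big\{(2\beta-\varrho(z,U))_+,\ \varrho(z,X_\tau)\big\}.
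\]
Here $X_\tau$ is the union of the layers of the proper ancestors of $\tau$, and the distance to the empty set is infinite. The coordinates $i\geq1$ are indexed by a depth, a scale $\beta$ and the number of a subset. Put
\[
H_t^i(p)=H_t^0(p)+g_U(p,t)/4,
\]
where $U$ belongs to the ancestor of $t$ at that depth. If there is no such ancestor, put $H_t^i=H_t^0$. The functions of layer $t$ vanish on layer $u$, so $\|H_t(p)-H_u(p)\|_\infty\leq3\delta_t(p)$. A preorder traversal uses each tree edge at most twice, and \eqref{eq:H4} follows from Lemma~\ref{lem:predict}.

Each $H_t^i-\mu_t$ is $1$-Lipschitz for $d_t$, and $\mu_t(p)-\mu_t(q)+d_t(p,q)=2\mu_t(p\setminus q)$. This proves \eqref{eq:H1}.

For \eqref{eq:H3}, suppose that $d_t(p,q)\geq2(C_1L+3)\beta$. Let $\tau$ be the earliest ancestor of $t$ whose layer has a vertex $z$ within distance $\beta$ of $(p,t)$. Then $\varrho((p,t),X_\tau)>\beta$. If that layer has a vertex $z'$ within $2\beta$ of $(q,t)$, take a subset $U$ that separates $z$ from $z'$ as above. Otherwise take the whole layer. In both cases $g_U(p,t)\geq\beta$ and $g_U(q,t)=0$. So either $H_t^0$ or the coordinate of $U$ differs by at least $\beta/8$ between $p$ and $q$. Taking the largest possible $\beta$ gives \eqref{eq:H3} with $\Lambda=32(C_1L+3)$.

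Finally, $H_t(v,D)$ does not depend on $v$, by \eqref{eq:H1}. Subtract this vector from all values. This preserves \eqref{eq:H1} and \eqref{eq:H3}, and it increases the movement by at most a constant factor. Inequality \eqref{eq:H2} now holds because $e_t$ is $1/2$-Lipschitz.
\end{proof}

\section{Decoding}
\label{app:decode}

A \emph{tree} consists of finitely many nodes and edges, where each edge is a nonempty tuple of distinct nodes and the incidence graph is a tree. A subset $R'$ of a closed set $R$ is \emph{absorbing} if $\varphi$ maps any $h+1$ elements of $R$, at least $h$ of which lie in $R'$, into $R'$. Singletons are absorbing, and so are intersections of absorbing sets.

\subsection{A criterion for solvability}

A \emph{system} has finitely many variables $x$, with nonempty closed domains $D_x\subseteq D$, and finitely many constraints. A constraint consists of a tuple of variables, possibly with repetitions, and two relations $R'\subseteq R$. The relation $R$ is closed, its projection to each position is the domain of that position, and $R'$ is absorbing in $R$.

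A tree of the system has nodes labeled by variables and edges that are copies of constraints. A \emph{realization} gives each node a value in its domain so that every edge satisfies its relation $R$. It is \emph{strict} if every edge satisfies $R'$. Nodes with the same label may receive different values. A \emph{walk} is a sequence of constraints, each entered at one position and left at another, and we view it as a tree. We write $pq$ for the concatenation of walks. The set of end values of realizations of $p$ that start in $A$ is denoted $A+p$.

\begin{lemma}
\label{lem:solve}
Suppose that
\begin{enumerate}
\item[(i)] every tree of the system has a strict realization, and
\item[(ii)] if $p,q$ are closed walks at $x$, $U\subseteq D_x$ and $U+pq=U$, then $U+p\subseteq U$.
\end{enumerate}
Then some assignment to the variables satisfies all the relations $R'$.
\end{lemma}

\begin{proof}
A \emph{condition} on a tree requires a node or an edge to take its value in a given absorbing set. We use two facts.

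First, the values taken at a node by the realizations that meet given conditions form an absorbing set. This holds because every value in the domain extends to some realization, and $\varphi$ can be applied node by node.

Second, if some conditions cannot be met together, then at most $h$ of them already cannot. Otherwise a minimal such family would have at least $h+1$ members. Applying $\varphi$ to $h+1$ realizations that each miss a different member would meet them all. We call this the Helly property.

For a family $B=(B_x)$ of absorbing subsets of the domains, a \emph{$B$-realization} is a strict realization with values in these sets. By (i), there is a minimal family $B$ for which every tree has a $B$-realization. Then every $a\in B_x$ occurs at every node labeled $x$ of every tree, in some $B$-realization. Indeed, suppose a node only took values in some $B'\subsetneq B_x$. Attaching copies of its tree at all nodes labeled $x$ of an arbitrary tree would show that $B_x$ can be replaced by $B'$.

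If all $B_x$ are singletons, we are done. Suppose not. Consider the pairs $(x,C)$ with $C$ absorbing and $\emptyset\neq C\subsetneq B_x$. Write $C\oplus p$ for the set of end values of $B$-realizations of $p$ that start in $C$. This set is nonempty and absorbing. Say that $(x,C)$ \emph{reaches} the pair $(y,C')$ if $C'=C\oplus p$ for a walk $p$ from $x$ to $y$. A \emph{sink} is a class of mutually reachable pairs that reaches no other pair. Fix a sink $\cS$ and $(x,C)\in\cS$, and let $V$ be the union of the sets of $\cS$ at $x$.

\emph{Step 1: $V$ lies in an absorbing set $U$ that does not contain $B_x$.} If $V=C$, take $U=C$. Otherwise choose a closed walk $p$ with $C\oplus p=C$ that passes through all sets of $\cS$ at $x$. Choose $b\in B_x\setminus C$. No $B$-realization of $p^n$ starts in $C$ and ends at $b$. By the Helly property, we can keep at most $h$ of these conditions, including those that define $B$-realizations, and still have no realization.

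For large $n$, some $2^{|D|}$ consecutive copies of $p$ carry no kept condition. At each of their endpoints, consider the set of values reachable from the start under the kept conditions. Two of these sets coincide. This gives an absorbing set $U\supseteq C$ with $U+p^i=U$ for some $i\geq1$. It does not contain $B_x$, since otherwise we could continue by a $B$-realization ending at $b$. For each prefix $p'$ of $p$ that ends at $x$, hypothesis (ii) gives $C\oplus p'\subseteq U+p'\subseteq U$. Hence $V\subseteq U$.

\emph{Step 2: a tree that needs at least two conditions from $\cS$.} By the minimality of $B$, we cannot replace $B_x$ by $U\cap B_x$. So some tree has a set of nodes labeled $x$ that no $B$-realization maps entirely into $V$. Take a minimal such set, and let $z$ be one of its nodes. Take a $B$-realization that maps the others into $V$. Its value $a$ at $z$ is not in $V$.

Require each of the other nodes to lie in a set of $\cS$ that contains its value. Under these conditions, the set of values at $z$ in $B$-realizations contains $a$ and is disjoint from $V$. Now drop conditions for as long as this set remains a proper subset of $B_x$. At least one condition remains. If only one remained, the set would arise from it along a walk and so belong to $\cS$, which is impossible since it contains $a$.

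Thus at least two conditions remain, and dropping any one of them makes the set at $z$ equal to $B_x$. The pair obtained at $z$ reaches some sink $\cS'$. By appending a walk, we can obtain any pair of $\cS'$ at the root, and dropping any condition still makes the root set full.

\emph{Step 3: iteration.} Apply Step 2 to $\cS'$, and replace each resulting condition by a tree that produces it from conditions in $\cS$. Repeating this gives trees with arbitrarily many conditions from $\cS$, all of which are needed to exclude any value at the root. This contradicts the Helly property.
\end{proof}

\subsection{Thin trees}

We now consider trees whose nodes carry labels and whose edges carry admissible relations. The level of a node is that of its label. For a label $x$ of level $j$, let $P_x$ be its set of heavy statuses at level $j$, and let $D_x$ be the closure of $P_x$ under $\varphi$. By \eqref{eq:profile},
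\begin{equation}
\label{eq:heavy}
\df_x(P_x)\leq8|D|\gamma_{j+1},
\end{equation}
so $P_x\neq\emptyset$ for large $K_0$. A \emph{realization} takes values in the sets $D_x$ and satisfies every edge. It is \emph{heavy} if its values lie in the sets $P_x$. For nodes $y,z$ of a tree $\tau$ and $A\subseteq P_y$, let $A\cdot\tau$ be the set of values at $z$ of the heavy realizations whose value at $y$ is in $A$.

A \emph{$j$-piece} is a maximal set of edges connected through nodes of level greater than $j$. Its \emph{boundary} consists of its nodes of level at most $j$. Each boundary node lies in exactly one edge of the piece. A tree is \emph{thin} if, for every $j$, each $j$-piece has at most $h$ boundary nodes. Subtrees of thin trees are thin.

For a label $x$ of level $j$, let $\lambda_x(A)$ be $H_x(A)$ rounded down coordinatewise to its grid. The map $\lambda_x$ is monotone. By separation, it is injective on the subsets of $P_x$. In a tree with all levels at least $j$, all strings agree in their first $j$ shifts, so all nodes of level $j$ use the same grid.

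\begin{lemma}
\label{lem:thin}
For suitable constants $\kappa$ and $K_0$, the following holds. Let $\tau$ be a thin tree with all levels at least $j$, let $y,z$ be nodes, and let $A\subseteq P_y$.
\begin{enumerate}
\item[(a)] Suppose that $\tau$ is a single $j$-piece. Then $H_z(A\cdot\tau)\geq H_y(A)-\kappa\gamma_{j+1}$. Every heavy status of a boundary node extends to a heavy realization. If $y$ and $z$ have level $j$, then $\lambda_z(A\cdot\tau)\geq\lambda_y(A)$.
\item[(b)] In general, $H_z(A\cdot\tau)\geq H_y(A)-2\gamma_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $j$. Statement (b) is vacuous for $j=M+1$. Put $\eta=\gamma_{j+1}$.

(a) In the incidence tree, mark $y$, $z$, the boundary nodes and the edges containing boundary nodes. Next mark the branching vertices of the subtree that these span. Finally mark all nodes of marked edges. The number of marked nodes is bounded in terms of $h$. Cutting at the marked nodes divides $\tau$ into parts. Each part is either a marked edge, or a thin tree with at most two marked nodes and all levels greater than $j$.

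Root $\tau$ at $z$. For a marked node $u$, let $S_u$ be the set of values at $u$ of heavy realizations of the subtree below $u$. If this subtree contains $y$, we require the value at $y$ to lie in $A$. We claim that
\[
H_u(S_u)\geq H_y(A)-O(\eta)\ \text{ if the subtree contains }y,\qquad \df_u(S_u)=O(\eta)\ \text{ otherwise}.
\]
The set $S_u$ is the intersection of $P_u$, or of $A$ if $u=y$, with one set for each part directly below $u$. Working upward from the leaves, we bound these sets as follows.
\begin{itemize}
\item For a marked edge, use \eqref{eq:A2} if $y$ lies below it, and \eqref{eq:A1} otherwise.
\item For another part with a second marked node $u'$, apply (b) for $j+1$ to $S_{u'}$.
\item For a remaining part, apply (b) for $j+1$ to $P_u$, with both ends at $u$, and use \eqref{eq:heavy}.
\end{itemize}
At most one set in the intersection comes from $y$. The others have deficiency $O(\eta)$, and at most $|D|$ of them are needed to form their intersection. So \eqref{eq:profile} gives the claim at $u$. The number of marked nodes is bounded, so the final constant $\kappa$ depends only on $|D|$ and $h$.

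Take $K_0\geq2\kappa$. With $y=z$ of level $j$ and $A=P_z$, we get $\|H_z(P_z\cdot\tau)-H_z(P_z)\|_\infty\leq\gamma_j$. By separation, $P_z\cdot\tau=P_z$. The last assertion holds because every coordinate of $H_y(A)$ is farther than $\kappa\eta$ from the grid.

(b) The $j$-pieces of $\tau$ meet at nodes of level $j$. By (a), the pieces off the path from $y$ to $z$ impose no restriction. The first and last pieces on the path lose at most $\kappa\eta$ each. Along the pieces between them, $\lambda$ does not decrease, so together they lose at most $\gamma_j$. The total loss is at most $2\kappa\eta+\gamma_j\leq2\gamma_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
We define $\dec$ level by level and maintain the following statement.
\begin{quote}
$(I_j)$ Every thin tree that is a single $j$-piece has a realization that agrees with $\dec$ on its boundary.
\end{quote}
A single edge is a thin $M$-piece, so $(I_M)$ proves the theorem. Statement $(I_0)$ says that every thin tree has a realization. It follows from Lemma~\ref{lem:thin}(a), applied to the pieces of the tree at its lowest level.

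Assume $(I_{j-1})$. It already covers the $j$-pieces that have no node of level $j$. For every other thin $j$-piece $\tau$, let $\tau^\circ$ be obtained by deleting the nodes of level less than $j$ and projecting the relations. Projections of admissible relations are admissible, so Lemma~\ref{lem:thin} applies to $\tau^\circ$.

We form a system whose variables are the labels of level $j$. The piece $\tau$ gives a constraint on its nodes of level $j$. Its relation $R$ consists of their values in realizations of $\tau^\circ$. Its relation $R'$ consists of their values in realizations of $\tau$ that agree with $\dec$ at levels less than $j$. There are finitely many distinct constraints, and we fix one piece for each.

The relation $R$ is closed. By Lemma~\ref{lem:thin}(a), its projection to a position labeled $x$ contains $P_x$, and so equals $D_x$. Every realization of $\tau^\circ$ extends to the deleted nodes with some values in $D$. Applying $\varphi$ to one such extension and $h$ realizations that agree with $\dec$ restores the values of $\dec$. Hence $R'$ is absorbing in $R$. We check the two hypotheses of Lemma~\ref{lem:solve}.

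(i) Take a tree of the system and replace each edge by its piece. Let the nodes of level less than $j$ range over $D$, and regard agreement with $\dec$ at each of them as a condition. If these conditions cannot all be met, the argument for the Helly property shows that at most $h$ of them cannot. Delete the other nodes of level less than $j$. The result is a single $(j-1)$-piece. It is thin, because it has at most $h$ nodes of level less than $j$ and its $j$-pieces are thin. This contradicts $(I_{j-1})$.

(ii) Let $p,q$ be closed walks at $x$. For $A\subseteq P_x$, let $A\cdot p$ be the result of propagating $A$ by heavy realizations through the pieces $\tau^\circ$ of $p$. By Lemma~\ref{lem:thin}(a), $\lambda_x(A\cdot p)\geq\lambda_x(A)$, and the same holds for every closed walk.

Choose $n\geq1$ such that the map $A\mapsto A\cdot(qp)^n$ is idempotent. Fix $a\in P_x$, and let $A=\{a\}\cdot(qp)^n$. Then $(A\cup\{a\})\cdot(qp)^n=A$, so
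\[
\lambda_x(A)\leq\lambda_x(A\cup\{a\})\leq\lambda_x(A).
\]
By injectivity, $a\in A$. Similarly, $\lambda_x(A)\leq\lambda_x(A\cdot q)\leq\lambda_x(A\cdot(qp)^n)=\lambda_x(A)$, so $A\cdot q=A$.

Thus $(qp)^nq$ connects every $a\in P_x$ to itself. Realizations are closed under $\varphi$, so the same holds for every $a\in D_x$. If $U+pq=U$, it follows that
\[
U+p\subseteq U+p(qp)^nq=U+(pq)^{n+1}=U .
\]

Lemma~\ref{lem:solve} now provides values of $\dec$ at level $j$ that satisfy $(I_j)$.
\end{proof}

\section{Analysis of the Algorithm}
\label{app:algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Put $\zeta=2|D|$. For large $W$ we have
\[
K\geq\max\{K_0,3\Lambda\},\qquad 4/K\leq4\pi\leq K^{-3/4},\qquad K^\zeta<\sqrt W,\qquad W^2\leq K^M\leq W^3 .
\]
In particular there are at most $W^3$ agents.

\emph{Few copies fail to be separated.} Suppose that copy $(v,j)$ is not separated at level $j$. By \eqref{eq:H3}, some heavy status $a$ had probability at most $\Lambda\gamma_j$ when the copy was made. By \eqref{eq:H1}, the copy has $\df(D\setminus\{a\})\in(2\gamma_{j+1},2\Lambda\gamma_j]$. In the current profile, this deficiency therefore lies in $(\gamma_{j+1},\gamma_{j-1}]$. Each status accounts for at most two levels, so $n_v(j)\leq\zeta$. Consequently,
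\begin{equation}
\label{eq:open}
v\text{ is open at no more than }K^j\pi^{j-\zeta}\text{ strings of length }j .
\end{equation}

\emph{The algorithm is well defined.} The average of $\Phi$ over the children of $b$ is at most $\pi\Phi(b)$. A good string of length $j$ has $\Phi\leq\theta_j$, so this average is at most $\theta_{j+1}/4$. By Markov's inequality, at least half of its children are good. The criteria open at a good string have total weight at most $\pi^{-\zeta}\theta_j$. For $j=M$ this is at most $K^\zeta W^{-1/2}<1$, so no criterion is open at a good leaf.

Let $R=(2\pi K)^MK^{2\zeta+2}$. For $1\leq j\leq M$,
\begin{equation}
\label{eq:R}
(2\pi)^{j-1}\pi^{-2\zeta}\leq R\gamma_{j+1}.
\end{equation}
At most a fraction $(2/K)^j$ of the agents pass through any one string of length $j$. By \eqref{eq:open} and \eqref{eq:R}, at any time,
\begin{equation}
\label{eq:level}
\text{at most a fraction }R\gamma_{j+1}\text{ of the agents give $v$ a label of level at least }j .
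\end{equation}

\emph{Losses.} Consider a constraint in $\cC$ that $\mu_t$ violates with probability $\nu$. Suppose that an agent gives its criteria labels whose levels $j$ all satisfy $\gamma_{j+1}\geq\nu$. We show that the relation is admissible on these labels.

Take the relation or one of its projections, and use the notation of \eqref{eq:A1} and \eqref{eq:A2}. A state that satisfies the constraint and has its entries $i\neq n$ in $A_i$ has its $n$th entry in $S$. By a union bound, \eqref{eq:H1} and \eqref{eq:H2}, the current profiles satisfy both inequalities with $2\nu$ in place of $4h\gamma_{j+1}$. Passing to the copies adds an error of at most $(4h-3)\gamma_{j+1}$. So the relation is admissible, and the agent satisfies the constraint by Theorem~\ref{thm:decode}.

Now apply \eqref{eq:level} to the least level $j$ with $\gamma_{j+1}<\nu$, if there is one. At most a fraction $hR\nu$ of the agents violate the constraint. Their average loss is thus at most $hR\sum_t\E_{\mu_t}f_t$.

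\emph{Movement.} Let $X$ be the movement term in \eqref{eq:H4}. For each level $j$, the sum of $c_v\gamma_{j+1}$ over all refreshes of copies $(v,j)$ is at most $X$. The label that an agent gives $v$ can change for only two reasons.

The first is a refresh of a copy $(v,j)$ when the old label had level at least $j$. By \eqref{eq:level}, these changes cost at most $MRX$ on average.

The second is that a string on the agent's path becomes bad. Let $i$ be the length of the first such string. Only the criteria that were open at its parent are affected. So the event that a string of length $i$ becomes bad has average cost at most $(2/K)^i\pi^{-\zeta}\theta_{i-1}$. Since that string last became good, its value of $\Phi$ has increased by at least $\theta_i/2$.

The values of $\Phi$ at length $i$ change only through refreshes of copies $(v,j)$ with $j\leq i$. By \eqref{eq:open}, one such refresh causes increases that total at most $c_vK^i\pi^{i-\zeta}$. We may therefore charge it
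\[
\frac{c_vK^i\pi^{i-\zeta}}{\theta_i/2}\Big(\frac2K\Big)^i\pi^{-\zeta}\theta_{i-1}
=c_v(2\pi)^{i-1}\pi^{-2\zeta}\leq c_vR\gamma_{j+1}.
\]
Summing over $i$, $j$ and the refreshes gives at most $M^2RX$.

The initial move costs at most $W$. By \eqref{eq:H4}, the theorem holds with $\rho=O(L^6M^2R)$. Since $\pi K=O(L^3)$,
\[
\ln\rho=O(M\ln L+\ln K)=O(\sqrt{\log W\log\log W}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
\emph{Arbitrarily many requests.} Skip a request if it has zero loss at the current state of every agent. Pass all other requests to the algorithm of Figure~\ref{fig:alg}, and restart it after every $T$ of them. This process is deterministic, so Theorem~\ref{thm:phase} applies to each phase.

On a passed request, some agent either moves or pays at least $1/|\cC|$. The average cost of a complete phase is therefore at least $T/(W^3|\cC|)\geq W^2\geq2\rho W$. By Theorem~\ref{thm:phase}, the optimum of the phase is then at least $W$, and the average cost is at most $2\rho$ times that optimum. The optima of the phases sum to at most $\OPT$. Hence a uniformly chosen agent has expected cost at most $2\rho\,\OPT+\rho W$.

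\emph{Real weights in $[0,W]$.} Round the cumulative weight of each constraint down to a multiple of $1/|\cC|$, and use the increments as weights. The total weight of a constraint over any time interval changes by less than $1/|\cC|$. If a sequence of states changes $n$ times, it violates each constraint on at most $n+1$ intervals. So its total loss changes by at most its switching cost plus one. The rounding thus costs a constant factor in the ratio.

\emph{Feasible sets and unbounded losses.} Given $(F_t,\ell_t)$, assign weight $W$ to each projection of $F_t$ to at most $h$ criteria. Give every other constraint its total weight in $\ell_t$, capped at $W$. The resulting loss is at most $\ell_t$ on $F_t$, so the optimum does not increase. Simulate the preceding algorithm on these weights.

Suppose the simulated state violates no constraint of weight $W$. Then it lies in $F_t$, since all conflicts have size at most $h$, and its two losses agree. In this case we play it. Otherwise we play a minimizer of $\ell_t$ over $F_t$. This adds at most $2W$ to the switching cost, which is at most twice the simulated loss at that step. The loss of the minimizer is at most that of the offline optimum at the same step. The resulting algorithm is $O(\rho)$-competitive.
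\end{proof}

\section{Lower Bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:algebra}]
Let $\mathbf A$ be the algebra of all idempotent operations on $D$ that preserve $\Gamma$. Its nonempty invariant relations are exactly the nonempty definable sets \citep{geiger}. It has no near-unanimity term, because $h(\Gamma)=\infty$.

A finite idempotent algebra without a cube term has a cube term blocker, which is a pair $B\subsetneq S$ as in (a) \citep{mmm}. So suppose that $\mathbf A$ has a cube term. Then its variety is congruence modular, and it is congruence distributive only if it has a near-unanimity term \citep{berman}. A modular lattice that is not distributive is not meet-semidistributive. Hence the variety admits the unary or the affine type \citep[Theorem~9.10]{hm}.

By \citet{valeriote}, some quotient of a subalgebra $S$ of $\mathbf A$ is strictly simple and has one of these types. By the classification in \citet{szendrei}, it is either a two-element set with only projections, or an affine algebra over a finite vector space. In either case its operations have the form $\sum_iM_ix_i$ on a group $\mathbb F_p^r$, with endomorphisms $M_i$ that sum to the identity. Such operations preserve the equations in (b), where $\chi$ is the quotient map.
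\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
We describe one random round and bound the expected cost of any deterministic algorithm. Independent repetition and Yao's principle then give the result, whatever the additive constant.

\emph{Case (a).} Let $d=\lfloor\sqrt k/8\rfloor$. For each $z\in\{0,1\}^d$, form a set $X_z$ from $4d$ independent uniform draws among the criteria. Fix $j\leq d$ of these sets. The probability that at least half of their $4dj$ draws repeat an earlier draw is at most
\[
2^{4dj}(4d^2/k)^{2dj}\leq2^{-4dj}.
\]
There are at most $2^{dj}$ choices of $j$ sets, and $\sum_{j\geq1}2^{-3dj}<1$. So we can fix the sets so that any $j\leq d$ of them have a union of size at least $2dj$.

Choose $a\in B$ and $b\in S\setminus B$. The round first forces the constant state $b$ and draws a uniform $z\in\{0,1\}^d$. At step $i=1,\dots,d$, a state $s\in S^k$ is feasible if $\{v:s(v)\in B\}$ contains $X_{z'}$ for some $z'$ that agrees with $z$ in the first $i$ bits. This condition is monotone, so it is a conjunction of the disjunctions in (a) and is definable. The optimum uses $a$ on $X_z$ and $b$ elsewhere, and it pays at most $8d$ per round.

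At step $1$, choose a witness $z'$ for the state of the algorithm. Keep it until it disagrees with a revealed bit, and then choose a witness for the new state. Each later step replaces the witness with probability $1/2$. The witnesses are distinct, there are at most $d$ of them, and their expected number is at least $d/2$. The algorithm has changed every criterion in the union of their sets. Its expected cost is thus at least $d^2$, and the ratio is at least $d/8$.

\emph{Case (b).} By the Gilbert--Varshamov bound, there is a linear code over $\mathbb F_p$ with length $k$, dimension $d=\Omega(k)$ and distance $\Omega(k)$. Apply it coordinatewise to messages in $(\mathbb F_p^r)^d$, which preserves the distance. Draw a uniform message $z$. At step $i=1,\dots,d$, a state $s\in S^k$ is feasible if $\chi(s)$ encodes a message that agrees with $z$ in the first $i$ symbols. This set is definable by (b).

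The optimum pays at most $k$ per round. At each step after the first, the message held by the algorithm is refuted with probability at least $1/2$, and it must then change $\Omega(k)$ criteria. Its expected cost is $\Omega(k^2)$, and the ratio is $\Omega(k)$.
\end{proof}

\end{document}
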